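# The Critical Backstepping Gain for a Strongly Coupled Parabolic-Elliptic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic equation with damping $\rho$ is coupled, with strength $\kappa\ne0$, to an elliptic equation with coefficient $\gamma>0$. It is controlled at one end of the unit interval by the backstepping law of the heat equation, with gain $c$. Existing stability results for this loop require small coupling. We compute its characteristic function and show that, if $\rho\ge\gamma$, every coupling admits a stabilizing gain. For fixed $\gamma,\rho$ and $\kappa\to+\infty$ there is a sharp transition at $c=\tau_*\sqrt\kappa$, where $\tau_*=1.5436\ldots$ is the real root of $\tau^3-2\tau^2+2\tau-2$. If $c/\sqrt\kappa$ has a limit below $\tau_*$, the closed-loop growth bound diverges. If the limit is above $\tau_*$, the growth bound converges to an explicit number smaller than $\gamma-\rho$, although the number of unstable open-loop modes tends to infinity. Consequently, the condition $\rho\ge\gamma$ can be relaxed by at most an absolute constant. In contrast, large gain causes instability whenever the coupling is negative or sufficiently weak. The same growth bounds hold for an observer and an output feedback that use one boundary measurement.

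## 1 Introduction

Parabolic-elliptic systems arise when one of two diffusing quantities equilibrates much faster than the other, as the chemical signal does in many chemotaxis models. A basic linear example is

$$w_t=w_{xx}-\rho w+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta w,\tag{1}$$

$$w_x(0,t)=0,\quad w_x(1,t)=u(t),\qquad v_x(0,t)=v_x(1,t)=0,\tag{2}$$

for $0<x<1$. Throughout, the parameters are real, $\gamma>0$ and $\kappa:=\alpha\beta\neq0$. For large $\kappa$ the uncontrolled system has about $\kappa^{1/4}/\pi$ unstable modes, and its growth rate is $\kappa/\gamma-\rho$.

Several methods are available for stabilizing such systems. Backstepping with two inputs is used in [6, chap. 10]. Wang and Fridman [10] use modal decomposition, with gains computed from linear matrix inequalities. They obtain any decay rate, and one input and one measurement suffice when the eigenvalues are simple. Strong coupling is therefore not an obstacle to stabilizability.

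Alalabi and Morris [1] proposed a much simpler controller: apply to (1)–(2) the backstepping law of the heat equation. This law has a closed form, contains a single gain $c$, and uses no other information about the plant. Their Lyapunov condition for stability requires $\kappa$ to be small, and they leave open whether it can be weakened. The nonlinear extension in [3] has a restriction of the same kind. Such a restriction looks unavoidable, since the controller ignores the elliptic equation.

This paper asks what the same controller does in the opposite regime, where the neglected coupling dominates the plant. There are three main results.

1. If $\rho\ge\gamma$, the controller stabilizes the system for every coupling. The gain $c=\pi^2$ works for $0<\kappa\le\gamma(\gamma+\pi^2)$, and every sufficiently large gain works for larger $\kappa$ (Corollary 6).
2. As $\kappa\to+\infty$ with $\gamma,\rho$ fixed, the critical gain is $\tau_*\sqrt\kappa$, far below the open-loop growth rate. We determine the limit of the growth bound on both sides of this threshold (Theorem 8). It follows that sufficiently strong coupling admits a stabilizing gain if $\gamma-\rho$ is below a constant, approximately $54.3$, and admits none if $\gamma-\rho$ is above it (Corollary 9).
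3. If $\kappa$ is negative, or positive and sufficiently small, every sufficiently large gain gives an unstable loop (Theorem 5). Thus, for $\rho\ge\gamma$, the same controller can stabilize a highly unstable, strongly coupled plant and destabilize a stable, weakly coupled one.

By duality, these results also give an observer and an output feedback that use only $w(1,t)$. For $\rho\geq\gamma$ they need no restriction on the coupling.

The proofs rest on an exact characteristic equation, and several of the guiding ideas are classical. High-gain feedback drives eigenvalues to transmission zeros; see [4,7] for infinite-dimensional systems. Those results do not apply directly, because here the shape of the feedback changes with $c$. Comparing spatial exponents, and finding eigenvalues near a point where two of them collide, is familiar from the theory of absolute spectra [8]. The observer gains and their duality with the controller come from [9].

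Section 2 derives the characteristic equation. Section 3 treats small gain, large gain and strong coupling in turn. Sections 4 and 5 concern the observer and output feedback, and Section 6 lists what remains open.

## 2 Well-posedness and spectrum of the closed-loop system

Let $\Delta$ be the Neumann Laplacian on $L^2(0,1)$, and set $S=(\gamma I-\Delta)^{-1}$ and $a_n=\gamma+n^2\pi^2$. Then $v=\beta Sw$, so stability is decided by $w$ alone. The open-loop eigenvalues are [1, Theorem 2]

$$\lambda_n=\gamma-\rho+\frac{\kappa}{a_n}-a_n,\qquad n\ge0 .$$

For $c>0$, the controller of [1] is $u=Kw$, where

$$Kw=k(1,1)w(1)+\int_0^1k_x(1,y)w(y)\,dy,\qquad k(x,y)=-cx\,\frac{I_1\big(\sqrt{c(x^2-y^2)}\big)}{\sqrt{c(x^2-y^2)}},\tag{3}$$

and $I_1$ is the modified Bessel function.

**Lemma 1** [6, chap. 4]. *The kernel $k$ is smooth and satisfies $k_{xx}-k_{yy}=ck$, $k_y(x,0)=0$ and $k(x,x)=-cx/2$. The operator $(Tw)(x)=w(x)-\int_0^xk(x,y)w(y)\,dy$ has an inverse of the same form with a smooth kernel.*

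For $w\in H^2(0,1)$ we have $(Tw)(0)=w(0)$ and $(Tw)'(0)=w'(0)$. If $w'(0)=0$, differentiation and integration by parts give

$$(Tw)''=T(w''+cw),\qquad (Tw)'(1)=w'(1)-Kw.\tag{4}$$

The closed-loop operator is

$$A_cw=w''-\rho w+\kappa Sw,\qquad D(A_c)=\{w\in H^2:\ w'(0)=0,\ w'(1)=Kw\}.$$

Square roots will always be principal. Define the entire function

$$d(z)=\sqrt{z+\gamma}\,\sinh\sqrt{z+\gamma}=(z+a_0)\prod_{n\ge1}\frac{z+a_n}{n^2\pi^2}.\tag{5}$$

For $\mu\in\mathbb C$, let $z_1,z_2$ be determined, up to order, by

$$z_1+z_2=\mu,\qquad z_1z_2=-\kappa,$$

and put

$$\chi(\mu)=\frac{z_1d(z_1+c)d(z_2)-z_2d(z_2+c)d(z_1)}{z_1-z_2}.\tag{6}$$

Quotients of this kind are extended by continuity to $z_1=z_2$.

**Theorem 2.** *The operator $A_c$ has compact resolvent and generates an analytic semigroup on $L^2(0,1)$. The function $\chi$ is entire, and $\lambda=\gamma-\rho+\mu$ is an eigenvalue of $A_c$ if and only if $\chi(\mu)=0$. The growth bound of the semigroup is*

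$$\omega=\gamma-\rho+\sup\{\operatorname{Re}\mu:\chi(\mu)=0\}.$$

**Proof.** By (4),

$$TA_cT^{-1}=\Delta-(c+\rho)I+\kappa TST^{-1}.\tag{7}$$

This is a bounded perturbation of $\Delta$, so it has compact resolvent and generates an analytic semigroup. For such semigroups the growth bound equals the spectral bound [2, Corollary IV.3.12].

With $W=(w,Sw)^\top$, the eigenvalue equation reads

$$W''=(\gamma I+M)W,\qquad W'(0)=0,\qquad M=\begin{pmatrix}\mu&-\kappa\\-1&0\end{pmatrix}.$$

Hence $W(x)=\cosh\big(x\sqrt{\gamma I+M}\big)W(0)$, interpreted as a power series.

By (4), $T$ maps $\cosh(x\sqrt{z+\gamma})$ to $\cosh(x\sqrt{z+\gamma+c})$. The functional $w'(1)-Kw$ therefore takes the value $d(z+c)$ on the first of these functions. Thus the boundary conditions at $x=1$ say that the first row of $d(M+cI)$ and the second row of $d(M)$ annihilate $W(0)$.

The determinant of these two rows is entire in $\mu$. Evaluating it on the eigenvectors $(z_j,-1)^\top$ of $M$ gives (6). Finally, any solution $W$ satisfying the boundary conditions has second component $Sw$, so $W\ne0$ implies $w\ne0$. $\square$

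In particular, the closed loop is exponentially stable exactly when $\omega<0$. We will use the functions

$$F(z)=\frac{d(z+c)}{d(z)}=\prod_{n\ge0}\Big(1+\frac c{z+a_n}\Big),\qquad H(z)=zF(z).$$

Whenever $d(z_1)d(z_2)\neq0$,

$$\frac{\chi(\mu)}{d(z_1)d(z_2)}=\frac{H(z_1)-H(z_2)}{z_1-z_2}.\tag{8}$$

For $\kappa>0$ we write $b=\sqrt\kappa$, and record two elementary facts. If $z_1=re^{i\phi}$, then

$$\mu=(r-b^2/r)\cos\phi+i(r+b^2/r)\sin\phi.\tag{9}$$

Also, since $d(-\gamma)=0$ and $d>0$ on $(-\gamma,\infty)$,

$$\chi(\mu)>0\quad\text{when }z_2=-\gamma,\text{ which corresponds to }\lambda=\lambda_0.\tag{10}$$

## 3 Stabilization

The sufficient condition of [1, Theorem 10] is

$$c+\rho>\frac{|\kappa|}{\gamma}\Big[1+\Big(\frac{c\pi}{8}\operatorname{erfi}\big(\sqrt{c/2}\big)\operatorname{erf}\big(\sqrt{c/2}\big)\Big)^{1/2}\Big]^2 .$$

By the Cauchy–Schwarz inequality, the bracket is at least $1+c/2$. Whatever the gain, this condition therefore forces

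$$|\kappa|<\gamma\max(\rho,1).\tag{11}$$

### 3.1 Small gain

For positive coupling and gains up to $\pi^2$, the bracket can be replaced by $1$.

**Theorem 3.** *If $\kappa>0$ and $0<c\le\pi^2$, then the eigenvalues of $A_c$ are real and $\omega<\kappa/\gamma-\rho-c$.*

**Proof.** Let $F_m$ be the product of the factors of $F$ with $n\le m$. Its partial fraction expansion is

$$F_m(z)=1+\sum_{n\le m}\frac{r_{n,m}}{z+a_n},\qquad r_{n,m}=c\prod_{j\le m,\ j\ne n}\Big(1+\frac c{a_j-a_n}\Big).$$

Since $|a_j-a_n|\ge\pi^2\ge c$, we have $r_{n,m}\ge0$. Also $r_{0,m}\ge c$. The identity $(z_1+a_n)(z_2+a_n)=a_n(\lambda-\lambda_n)$ gives

$$\frac{z_1F_m(z_1)-z_2F_m(z_2)}{z_1-z_2}=1+\sum_{n\le m}\frac{r_{n,m}}{\lambda-\lambda_n}.\tag{12}$$

For nonreal $\lambda$, the imaginary part of (12) has modulus at least $c|\operatorname{Im}\lambda|/|\lambda-\lambda_0|^2$. For $\lambda>\lambda_0$, the expression is at least $1$. Letting $m\to\infty$ and using (8) excludes eigenvalues in both cases. The point $\lambda_0=\kappa/\gamma-\rho$ is excluded by (10).

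It remains to consider $\lambda_0-c\le\lambda<\lambda_0$. Then $\lambda>\lambda_1$, so the roots can be labelled with $z_1>0$ and $-a_1<z_2<-a_0$. Equation (12) with $m=0$ gives

$$z_2F_0(z_2)\ge z_1F_0(z_1)>0.$$

Every further factor of $F$ is positive at both points and is larger at $z_2$. Hence $H(z_2)>H(z_1)$, and $\lambda$ is not an eigenvalue. $\square$

### 3.2 Large gain

From now on, limits are taken along sequences of parameters, with $\gamma$ and $\rho$ fixed and the index suppressed. Put

$$p_j=\sqrt{z_j+\gamma},\qquad q_j=\sqrt{z_j+\gamma+c}.$$

We have $|\sinh p|\le e^{\operatorname{Re}p}$ for $\operatorname{Re}p\ge0$, and $|\sinh p|\ge\frac14e^{\operatorname{Re}p}$ for $\operatorname{Re}p\ge1$. Thus every zero of $\chi$ with $\operatorname{Re}p_1\ge1$ and $\operatorname{Re}q_2\ge1$ satisfies

$$\exp\operatorname{Re}\big[(q_2-p_2)-(q_1-p_1)\big]\le16\left|\frac{z_1q_1p_2}{z_2q_2p_1}\right|.\tag{13}$$

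The next lemma prevents eigenvalues from escaping to infinity within a right half-plane. It places no upper bound on the gain.

**Lemma 4.** *Let $\kappa>0$ be bounded away from zero, and let $c\to\infty$ with $b=O(c)$. If $\chi(\mu)=0$ and $\operatorname{Re}\mu$ is bounded below, then $\mu=O(b)$.*

**Proof.** Suppose that $|\mu|/b\to\infty$ along a subsequence. Let $z_1=re^{i\phi}$ be the root of larger modulus. By conjugation, we may assume $0\le\phi\le\pi$. Then $r/b\to\infty$ and $|z_2|=b^2/r=o(b)$. By (9), $\operatorname{Re}z_1$ is bounded below, so

$$0\le\phi\le\pi/2+O(1/r).\tag{14}$$

After passing to a further subsequence, one of two cases holds.

*Case 1: $r\le c^4$.* Put $h=\min(r,c)$. Then $h\to\infty$, $r\le h^4$ and $|z_2+\gamma|=o(h)$. Consequently,

$$p_2=o(\sqrt h),\qquad q_2=\sqrt c+o(\sqrt h).$$

Eventually $p_1$ and $q_1$ have arguments in $[0,\pi/3]$, and

$$|q_1+p_1|\ge|q_1|+\tfrac12|p_1|\ge\sqrt c+\tfrac13\sqrt r.$$

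Since $q_1-p_1=c/(q_1+p_1)$, it follows that

$$\sqrt c-|q_1-p_1|\ge\frac{\sqrt{cr}}{3\sqrt c+\sqrt r}\ge\frac{\sqrt h}4 .$$

The left side of (13) is therefore eventually at least $e^{\sqrt h/5}$. On the right side, $|z_1/z_2|=O(h^8)$ and $|q_1/(q_2p_1)|=O(h^{-1/2})$. That side is thus $O(h^8)$, a contradiction.

*Case 2: $r>c^4$.* Put $\delta=c/\sqrt r$. Then $\delta\to0$, $1/r=o(\delta)$ and $z_2=O(\delta^2)$. The definition of $d$ gives

$$\log F(z_1)=q_1-p_1+\log\frac{q_1}{p_1}+O(e^{-\sqrt r})=\frac\delta2\big(e^{-i\phi/2}+o(1)\big).$$

The product formula shows that $F'/F$ is bounded on $|z|\le\gamma/2$, uniformly in $c$. Since $F(0)>0$, we obtain $\arg F(z_2)=O(\delta^2)$.

By (8), $z_1^2F(z_1)=-\kappa F(z_2)$. Comparing arguments gives

$$2\phi-\pi\equiv\frac\delta2\big(\sin(\phi/2)+o(1)\big)\pmod{2\pi}.$$

The left side lies in $[-\pi,\pi]$ and the right side tends to zero. Hence the two sides are eventually equal, and $\phi\to\pi/2$. But then $2\phi-\pi\ge\delta/4$ eventually, which contradicts (14). $\square$

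Define the entire function

$$N(\mu)=\frac{z_1d(z_2)-z_2d(z_1)}{z_1-z_2}.$$

Solving $d(M)W(0)=(u,0)^\top$ shows that $N(\mu)/(d(z_1)d(z_2))$ is the transfer function from $u$ to $w(0,t)$. For the heat equation alone, this transfer function has no zeros. The coupling creates zeros, and they govern the high-gain limit.

**Theorem 5.** *Fix $\kappa$ and let $c\to\infty$.*

*(a) If $\kappa>0$, then $\omega\to\omega_\infty:=\gamma-\rho+\sup\{\operatorname{Re}\mu:N(\mu)=0\}$.*

*(b) If $\kappa\ge\gamma(\gamma+\pi^2)$, then $\omega_\infty<\gamma-\rho$.*

*(c) As $\kappa\downarrow0$, $\omega_\infty\ge(1-o(1))\log^2(1/\kappa)$.*

*(d) If $\kappa<0$, then $\omega\to+\infty$.*

**Proof.** (a) Since $d(z+c)/d(c)\to1$ locally uniformly, $\chi/d(c)\to N$ locally uniformly. Also $N\not\equiv0$, because $N>0$ when $z_2=-\gamma$.

By Hurwitz's theorem, every zero of $N$ is a limit of zeros of $\chi$. Conversely, by Lemma 4, a sequence of zeros of $\chi$ with real parts bounded below is bounded. Its limit points are zeros of $N$. This proves (a).

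The same two facts show that the zeros of $N$ in any right half-plane form a bounded set. There are therefore only finitely many of them.

(b) It suffices to show that $N(\mu)\ne0$ for $\operatorname{Re}\mu\ge0$. By (9), the roots can be labelled so that

$$r=|z_1|\ge r'=|z_2|,\qquad\operatorname{Re}z_1\ge0\ge\operatorname{Re}z_2 .$$

Suppose first that $z_1\ne z_2$. Then $|z_1+a_n|>|z_2+a_n|$ for every $n$. By (5),

$$\frac{d(z)}z=\frac{(1+a_0/z)(z+a_1)}{\pi^2}\prod_{n\ge2}\frac{z+a_n}{n^2\pi^2}.$$

Let $\psi(r)=(1+a_0^2/r^2)(r^2+a_1^2)$. The squared modulus of $(1+a_0/z)(z+a_1)$ is at least $\psi(r)$ at $z_1$ and at most $\psi(r')$ at $z_2$. Since $rr'=\kappa\ge a_0a_1$,

$$\psi(r)-\psi(r')=(r^2-r'^2)\Big(1-\frac{a_0^2a_1^2}{\kappa^2}\Big)\ge0 .$$

Thus $|d(z_1)/z_1|>|d(z_2)/z_2|$, and $N(\mu)\ne0$.

If $z_1=z_2=z$, then $z=\pm ib$ and $N(\mu)=d(z)-zd'(z)$. This is nonzero because

$$\operatorname{Re}\Big(\frac{d'(z)}{d(z)}-\frac1z\Big)=\sum_{n\ge0}\frac{a_n}{a_n^2+\kappa}>0 .$$

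(c) For small $\kappa$, let $\ell>3$ solve $\kappa e^\ell=2d(0)\ell^3$. Then $\ell\sim\log(1/\kappa)$. Take $z_1=(\ell+\xi)^2-\gamma$, with $\xi$ in a compact set. The equation $N=0$ becomes

$$\frac{\kappa\,d(z_1)}{z_1^2\,d(-\kappa/z_1)}=-1 .$$

The left side converges to $e^\xi$ locally uniformly. By Hurwitz's theorem there is a solution with $\xi\to i\pi$. For this solution, $\operatorname{Re}\mu\sim\ell^2$.

(d) Take $z_1>0$, so that $z_2=|\kappa|/z_1>0$. At $z_1=c^2$,

$$H(z_1)=O(c^2),\qquad H(z_2)\sim|\kappa|c^{-2}\,d(c)/d(0).$$

Hence $H(z_1)<H(z_2)$ for large $c$. As $z_1\to\infty$ with $c$ fixed, $H(z_1)\to\infty$ and $H(z_2)\to0$. By (8), $\chi$ has a real zero $\mu>c^2$. $\square$

For $\rho\ge\gamma$, the ranges of coupling covered by Theorems 3 and 5(b) leave no gap.

**Corollary 6.** *If $\rho\ge\gamma$, then for every $\kappa$ there is a gain for which (3) exponentially stabilizes (1)–(2). One may take*

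- *any sufficiently small $c>0$, if $\kappa<0$;*
- *$c=\pi^2$, if $0<\kappa\le\gamma(\gamma+\pi^2)$;*
- *any sufficiently large $c$, if $\kappa\ge\gamma(\gamma+\pi^2)$.*

**Proof.** For $\kappa<0$, the open-loop operator is self-adjoint and bounded above by $-\rho<0$. It differs from (7) by an operator whose norm tends to zero with $c$. The other two cases follow from Theorems 3 and 5. $\square$

### 3.3 Strong coupling

We now determine how large the gain must be when $\kappa$ is large. For $0<\tau<\infty$, define

$$\Theta(\tau)=1-(1-i\tau)^{-1/2},\qquad R(\tau)=\operatorname{Re}\big(\Theta(\tau)^{-2}\big),\tag{15}$$

and set $\Theta(\infty)=R(\infty)=1$.

Let $s_*\in(0,1)$ be the real root of $s^3+s^2+3s=1$, and put

$$\tau_*=\frac{1-s_*^2}{2s_*}=\frac{3+s_*^2}{2}.$$

Eliminating $s_*$ shows that $\tau_*$ is the real root of $\tau^3-2\tau^2+2\tau-2$.

Let $Q=\{\zeta:|\zeta|\ge1,\ 0\le\arg\zeta\le\pi/2\}$. After scaling by $\sqrt b$, the exponent in (13) will converge to

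$$U(\zeta)=\operatorname{Re}\big[g(-1/\zeta)-g(\zeta)\big],\qquad\zeta\in Q.$$

Here $g(\zeta)=\sqrt{\zeta+\tau}-\sqrt\zeta$ for finite $\tau$, and $g(\zeta)=-\sqrt\zeta$ for $\tau=\infty$.

**Lemma 7.** *(a) $R(\tau)$ has the sign of $\tau-\tau_*$.*

*(b) If $\tau_*<\tau\le\infty$, then $U>0$ on $Q\setminus\{i\}$.*

**Proof.** (a) For finite $\tau$, write $\tau=(1-s^2)/(2s)$ with $0<s<1$. Then $\Theta=1-\sqrt s\,(1+i)/(1+is)$, and

$$\operatorname{Re}(\Theta^2)=\Big(1-\frac{2s^{1/2}}{1+s^2}\Big)\Big(1-\frac{2s^{3/2}}{1+s^2}\Big).$$

The second factor is positive. The first has the sign of

$$(1+s^2)^2-4s=(1-s)(1-3s-s^2-s^3).$$

This is the sign of $s_*-s$, and hence of $\tau-\tau_*$.

(b) For $\tau=\infty$, the claim follows from $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$.

Let $\tau$ be finite. Then $U$ is continuous on $Q$, harmonic in its interior, and tends to $\sqrt\tau$ at infinity. By the minimum principle, it suffices to prove positivity on $\partial Q\setminus\{i\}$.

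*The real ray.* For $x\ge1$,

$$U(x)=\sqrt{\tau-1/x}-\big(\sqrt{x+\tau}-\sqrt x\big).$$

This function is increasing, and $U(1)>0$ because $\tau>5/4$.

*The imaginary ray.* With $\vartheta=\arg(\tau+iy)$, we have for $y>0$

$$2\frac{d}{dy}\operatorname{Re}g(iy)=\frac{\sin(\vartheta/2)}{|\tau+iy|^{1/2}}-\frac{\sin(\pi/4)}{y^{1/2}}<0 .$$

Hence $U(iy)=\operatorname{Re}g(i/y)-\operatorname{Re}g(iy)>0$ for $y>1$.

*The arc.* Let $\zeta=x+iy$ with $x=\sqrt{1-y^2}$ and $0\le y<1$. Put

$$X_\pm=\operatorname{Re}\sqrt{\tau\pm x+iy},\qquad P=2X_+X_-,\qquad s=y/P.$$

Since $-1/\zeta=-x+iy$, we have $U(\zeta)=\sqrt{1-y}-(X_+-X_-)$. Subtracting and adding the identities $\tau\pm x=X_\pm^2-y^2/(4X_\pm^2)$ gives

$$2x=(X_+^2-X_-^2)(1+s^2),\qquad2\tau=(X_+^2+X_-^2)(1-s^2).\tag{16}$$

In particular, $0\le s<1$.

Suppose that $U(\zeta)=0$. Then $(X_+-X_-)^2=1-y$ and $(X_++X_-)^2=1-y+2P$. Squaring the first identity in (16) and cancelling $1-y$ yields

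$$4(1+sP)=\big(1+(2-s)P\big)(1+s^2)^2 .$$

This equation is linear in $P$, and it gives

$$P=\frac{(1+s)(3+s^2)}{(1-s)^2(2+s+s^2)},\qquad1-sP=\frac{2(1-3s-s^2-s^3)}{(1-s)^2(2+s+s^2)}.\tag{17}$$

Since $sP=y<1$, it follows that $s<s_*$. The second identity in (16) becomes

$$2\tau=\big(1+(1-s)P\big)(1-s^2)=2+s+\frac{1+3s}{2+s+s^2}.$$

The last expression is strictly increasing on $[0,1]$. At $s=s_*$, formula (17) gives $P=1/s_*$, so its value there is $(1-s_*^2)/s_*=2\tau_*$. Thus $\tau<\tau_*$, a contradiction.

Therefore $U$ has no zero on the arc except $i$. Since $U(1)>0$, it is positive on the rest of the arc. $\square$

**Theorem 8.** *Fix $\gamma>0$ and $\rho\in\mathbb R$. Let $\kappa\to+\infty$ and $c/\sqrt\kappa\to\tau\in[0,\infty]$. Then*

$$\omega\longrightarrow\begin{cases}+\infty,&\tau<\tau_*,\\[2pt]\gamma-\rho-4\pi^2R(\tau),&\tau>\tau_*.\end{cases}\tag{18}$$

*Moreover, if $\tau>0$, then for each fixed integer $n\ge1$ the operator $A_c$ has an eigenvalue*

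$$\gamma-\rho+2i\sqrt\kappa-\frac{4\pi^2n^2}{\Theta(\tau)^2}+o(1).\tag{19}$$

**Proof.** *Step 1: the case $\tau=0$.* Let $n$ be the least integer with $2n\pi\ge\sqrt c$. Take $z_2=-\gamma-\sigma^2$ with $2n\pi\le\sigma\le(2n+1)\pi$. Then $z_1>0$ and

$$d(z_2)=-\sigma\sin\sigma\le0,\qquad d(z_2+c)=-\sqrt{\sigma^2-c}\,\sin\sqrt{\sigma^2-c}.$$

Over this interval, $\sqrt{\sigma^2-c}$ increases by at least $\pi$. Hence $d(z_2+c)$ vanishes at some point of the interval, and there $\chi\le0$.

By (10) and continuity, $\chi$ has a real zero with $-L\le z_2<-\gamma$, where $L=\gamma+(\sqrt c+3\pi)^2$. This zero satisfies $\mu\ge\kappa/L-L$. Since $L=o(b)$, we obtain $\omega\to+\infty$.

*Step 2: zeros near $2ib$.* Let $\tau>0$, and consider any sequence with $\mu/b\to2i$. Uniformly on the segment joining $z_1$ and $z_2$, we have $z=b(i+o(1))$. Differentiating the first expression in (5) gives, on this segment,

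$$\frac{H'(z)}{H(z)}=\frac1{2\sqrt{z+\gamma+c}}-\frac1{2\sqrt{z+\gamma}}+O(1/b)=-\frac{\Theta(\tau)+o(1)}{2\sqrt{ib}} .$$

Put $\Phi=\int_{z_2}^{z_1}(H'/H)\,dz$. Since $(z_1-z_2)^2=(\mu-2ib)(\mu+2ib)$,

$$\Phi^2=(\mu-2ib)\big(\Theta(\tau)^2+o(1)\big).\tag{20}$$

Because $\Theta(\tau)\ne0$, eventually $\Phi=0$ only if $z_1=z_2$. In that case $\chi\ne0$ by (8), since $H'\ne0$. If $z_1\ne z_2$, then $\chi=0$ is equivalent to $e^\Phi=1$. Thus

$$\chi(\mu)=0\iff\Phi^2=-4\pi^2n^2\ \text{ for some integer }n\ge1.\tag{21}$$

The function $\Phi^2$ is symmetric in $z_1,z_2$. On any fixed disc it is therefore eventually holomorphic in $\nu=\mu-2ib$. By (20), it converges there uniformly to $\Theta(\tau)^2\nu$. Hurwitz's theorem now gives (19).

If $0<\tau<\tau_*$, then $R(\tau)<0$ by Lemma 7(a). Since $n$ in (19) is arbitrary, $\omega\to+\infty$. If $\tau>\tau_*$, taking $n=1$ gives the lower bound in (18).

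*Step 3: the upper bound for $\tau>\tau_*$.* Choose a zero $\mu$ of $\chi$ with maximal real part and $\operatorname{Im}\mu\ge0$. Such a zero exists because the spectrum is discrete and lies in a left sector. By Step 2, $\operatorname{Re}\mu$ is bounded below, so Lemma 4 gives $\mu=O(b)$.

Consider any subsequence along which $\mu/b$ converges. Its limit lies in the closed first quadrant. By (9), the roots can be labelled so that

$$z_1/b\to\zeta\in Q,\qquad z_2/b\to-1/\zeta.$$

Since $\tau>1$, both $\operatorname{Re}p_1$ and $\operatorname{Re}q_2$ tend to infinity, and the right side of (13) is bounded.

The exponent on the left side of (13) is $\sqrt b\,(U(\zeta)+o(1))$. For $\tau=\infty$, this uses $q_1-q_2=O(b/\sqrt c)=o(\sqrt b)$. Therefore $U(\zeta)\le0$, and Lemma 7(b) forces $\zeta=i$.

It follows that $\mu/b\to2i$ along the whole sequence. By (20) and (21),

$$\operatorname{Re}\mu=-4\pi^2n^2\big(R(\tau)+o(1)\big),$$

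where the integer $n\ge1$ may vary along the sequence. Since $R(\tau)>0$, we conclude that $\limsup\operatorname{Re}\mu\le-4\pi^2R(\tau)$. $\square$

Let $R_*$ be the maximum of the continuous function $R$ on $[\tau_*,\infty]$. Then $1\le R_*<\infty$.

**Corollary 9.** *(a) Let $\rho\ge\gamma$ and $\tau_0>\tau_*$. There is $\kappa_0>0$ such that the closed loop is exponentially stable whenever $\kappa_0\le\kappa\le c^2/\tau_0^2$.*

*(b) For all $\gamma>0$ and $\rho\in\mathbb R$,*

$$\lim_{\kappa\to+\infty}\ \inf_{c>0}\omega=\gamma-\rho-4\pi^2R_* .$$

*Thus, for all sufficiently large $\kappa$, a stabilizing gain exists if $\gamma-\rho<4\pi^2R_*$, and none exists if $\gamma-\rho>4\pi^2R_*$.*

**Proof.** Every sequence with $\kappa\to\infty$ has a subsequence along which $c/\sqrt\kappa$ converges in $[0,\infty]$. A sequence of counterexamples to (a) would therefore contradict (18).

The same compactness argument gives the lower bound in (b). When the limit is $\tau_*$, use (19) with $R(\tau_*)=0$. For the upper bound, let $c/\sqrt\kappa$ tend to a maximizer of $R$. $\square$

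Part (a) says that a single controller with large gain works over a range of couplings whose length is of order $c^2$. Part (b) shows that the hypothesis of Corollary 6 cannot be weakened by more than the constant $4\pi^2R_*$.

### 3.4 Numerical values

The following rounded values come from evaluating (15). They are not used in any proof.

| $\tau$ | $\tau_*$ | $2$ | $3$ | $7$ | $20$ | $\infty$ |
|---|---|---|---|---|---|---|
| $4\pi^2R(\tau)$ | $0$ | $25.7$ | $45.4$ | $54.3$ | $50.8$ | $39.5$ |

Numerically, the maximum is $4\pi^2R_*\approx54.3$, attained near $\tau=7$.

The stabilization example in [1] has $\gamma=1/4$ and $\rho=1/3$. For these values, (11) requires $|\kappa|<1/4$, whereas Corollary 6 covers every $\kappa$. With $c=3\sqrt\kappa$, the closed-loop decay rate tends to about $45.5$, while the open-loop growth rate $4\kappa-1/3$ tends to infinity.

## 4 Observer design

Suppose that only $w(1,t)$ is measured. Let $\eta(y)=-k_x(1,y)$, and consider the observer

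$$\begin{aligned}
\hat w_t&=\hat w_{xx}-\rho\hat w+\alpha\hat v+\eta(x)\,[w(1,t)-\hat w(1,t)],\\
0&=\hat v_{xx}-\gamma\hat v+\beta\hat w,\\
\hat w_x(1,t)&=u(t)+\tfrac c2\,[w(1,t)-\hat w(1,t)],\\
\hat w_x(0,t)&=\hat v_x(0,t)=\hat v_x(1,t)=0.
\end{aligned}\tag{22}$$

This is a copy of the plant with the heat-equation injections of [9].

**Theorem 10.** *The error $e=w-\hat w$ evolves under the semigroup generated by $A_c^*$. Its growth bound is therefore $\omega$, and all the stability and instability results of Section 3 apply to it.*

**Proof.** On $H^1(0,1)$, define

$$\mathfrak a(w,f)=\int_0^1\big(w'\bar f'+\rho w\bar f-\kappa(Sw)\bar f\big)\,dx-(Kw)\overline{f(1)} .$$

The trace inequality $|f(1)|^2\le\epsilon\|f'\|^2+C_\epsilon\|f\|^2$ shows that this form is closed and sectorial. Its associated operator is $-A_c$, so the adjoint form is associated with $-A_c^*$ [5, chap. VI].

Since $S$ is self-adjoint and $k(1,1)=-c/2$, integration by parts gives

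$$A_c^*e=e''-\rho e+\kappa Se-\eta\,e(1),\qquad e'(0)=0,\quad e'(1)=-\tfrac c2e(1).$$

Subtracting (22) from (1)–(2) gives exactly these dynamics, with $v-\hat v=\beta Se$. $\square$

The in-domain injection cannot be omitted for strong coupling. If $\eta=0$, as in the single-measurement observers of [1,3], the error operator of the linear system is self-adjoint. Its Rayleigh quotient at $1+\cos\pi x$ is $(2\lambda_0+\lambda_1)/3$, whatever the boundary gain. The error system is then unstable for every plant with two unstable modes and $\kappa>0$.

## 5 Output feedback

The controller and observer can now be combined into a compensator with one input and one output.

**Theorem 11.** *The system (1)–(2), (22) with $u=K\hat w$ generates an analytic semigroup on $L^2(0,1)^2$ with growth bound $\omega$. In particular, if $\rho\ge\gamma$, it is exponentially stable for every coupling when $c$ is chosen as in Corollary 6.*

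**Proof.** In the variables $(w,e)$, the input is $Kw-Ke$. The system is associated with the form

$$\mathfrak a(w,f_1)+(Ke)\overline{f_1(1)}+\mathfrak a^*(e,f_2)$$

on $H^1(0,1)^2$. The trace inequality again shows that this form is closed and sectorial. Its domain embeds compactly in $L^2(0,1)^2$, so the semigroup is analytic and its growth bound is determined by eigenvalues.

An eigenvector with $e\ne0$ gives an eigenvalue of $A_c^*$. The eigenvectors with $e=0$ are exactly those of $A_c$. Hence the growth bound is $\omega$. $\square$

## 6 Conclusion

For $\rho\ge\gamma>0$, the backstepping law of the heat equation stabilizes (1)–(2) with no smallness assumption on the coupling. For positive coupling, its behaviour at high gain is determined by the zeros of the transfer function from $u$ to $w(0,t)$. Weak coupling places some of these zeros far into the right half-plane, whereas $\kappa\ge\gamma(\gamma+\pi^2)$ places all of them to the left of $\gamma-\rho$. In the strong-coupling limit, the critical gain and the best attainable growth bound are both given by explicit formulas.

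Several questions remain. The lower bound on $c$ in the last case of Corollary 6 and the number $\kappa_0$ in Corollary 9 come from compactness arguments and are not explicit, although Theorem 2 gives an exact test for any given parameters. At $\tau=\tau_*$ we have proved only a lower bound on $\omega$. We have not estimated transient amplification, which may be large because the kernel grows exponentially in $\sqrt c$. Finally, we have not determined the exact set of pairs $(\gamma,\rho)$ for which every coupling admits a stabilizing gain. It contains $\{\rho\ge\gamma\}$ and is contained in $\{\rho\ge\gamma-4\pi^2R_*\}$.
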